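\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Om}{\Omega}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}
\title{Quasi-linear approximation of nonlocal operators\\ with variable spherical horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlocal models of heterogeneous media integrate over a ball whose radius $\del(x)$ changes from point to point. On a uniform grid of $N$ cells of width $h$ in dimension $d\ge2$, the algorithm of Tian and Engquist evaluates such integrals with error $O(h)$ in $O(N^{2-1/d})$ operations. We reduce the cost to $N$ times a power of $\log N$, with error $O(h)$ in the $L^2$ operator norm. This holds for every bounded $\del>0$ and for truncated kernels that are finite combinations of powers of $|y-x|/\del(x)$. If instead every ball must be resolved to within one cell, we obtain $O(N^{1+\rho}\log^{d+1}N)$ operations for truncated even polynomial kernels and $\alpha$-H\"older horizons. Here $\rho=\frac{(d-1)(1-\alpha)}{d(d+1-2\alpha)}$, which vanishes for Lipschitz horizons. This exponent is optimal among schemes that add partial sums over disjoint dyadic panels.
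\end{abstract}

\section{Introduction}

In peridynamics \cite{Silling} and in nonlocal diffusion, derivatives are replaced by integrals over a neighborhood of each point. The resulting matrices have many nonzero entries, and applying them is a major expense in simulations \cite{Survey}. We consider the operator
\[
\mathcal Lu(x)=\frac{\sigma(x)}{\del(x)^{d+2}}\int_{\cH_x}\gamma\Big(\frac{|y-x|}{\del(x)}\Big)(u(y)-u(x))\,dy,
\qquad \cH_x=\{y:|y-x|<\del(x)\},
\]
with horizon $0<\del(x)\le\del_1$ and $d\ge2$. The domain $\Om=[0,1]^d$ is divided into $N=n^d$ cells of side $h=1/n$, where $n=2^L$ and $L\ge1$. The function $u$ is constant on each cell and zero outside $\Om$. The operator is evaluated at the cell centers, which we call \emph{targets}. The cell $Y_x$ containing $x$ contributes nothing to $\mathcal Lu(x)$. Apart from diagonal terms, the task is therefore to compute
\begin{equation}\label{eq:I}
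Iu(x)=\int_{\cH_x\setminus Y_x}\gamma\Big(\frac{|y-x|}{\del(x)}\Big)u(y)\,dy
\end{equation}
at all targets.

Tian and Engquist \cite{TE} observed that the jump of the kernel on $\partial\cH_x$ defeats methods based on a smooth far field, such as the fast multipole method \cite{GR}. They moved the jump into a truncated even polynomial, and summed that part by covering each ball with dyadic panels. Every cell cut by $\partial\cH_x$ is counted in full, which gives an error of order $h$. Their cost is $O(N\log N)$ in one dimension and $O(N^{2-1/d})$ for $d\ge2$. They left its reduction in higher dimensions as a problem for future work.

Several other methods bear on this problem. One FFT for each of $O(n)$ rounded radii costs $O(N^{1+1/d}\log N)$. The butterfly algorithms of Cand\`es, Demanet and Ying \cite{CDY} and of Ying \cite{Ying} are quasi-linear for analytic phases and for points on smooth surfaces, respectively. They apply to Fourier discretizations of ball averages when the graph of $\del$ is a regular surface. In approximate range searching, da Fonseca and Mount \cite{FM} and Arya, da Fonseca and Mount \cite{AFM} tabulate sums over pieces of quadtree boxes. On a full grid, balancing a table of spherical pieces against $N$ queries leads to the exponent $1+\frac{d-1}{d(d+1)}$, which is $7/6$ for $d=2,3$. We know of no smaller exponent for general horizons.

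Our main result is Theorem \ref{thm:main}. For every bounded horizon, and for $\gamma$ a finite combination of real powers, it approximates \eqref{eq:I} in $O(N\log^CN)$ operations with error at most a constant times $h$ in the $L^2$ operator norm. The count includes initialization and the singularity at $y=x$. The kernels $1/s$ and $(1-s)/s$ and the even polynomials of \cite{TE} are all covered.

Section \ref{sec:share} describes a procedure in which spheres that nearly coincide on a panel share one partial sum. This idea goes back to multilevel Radon transforms \cite{Brady,BD} and is also present in \cite{FM,AFM}. In Section \ref{sec:reg} we keep the guarantee of \cite{TE} that only cut cells may be misclassified. For polynomial kernels and $\alpha$-H\"older horizons we obtain the cost $O(N^{1+\rho(\alpha)}\log^{d+1}N)$, where
\begin{equation}\label{eq:rho}
\rho(\alpha)=\frac{(d-1)(1-\alpha)}{d(d+1-2\alpha)},\qquad 0\le\alpha\le1 .
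\end{equation}
The endpoint $\alpha=0$ is the exponent mentioned above, and we do not claim it as new. We also prove a matching lower bound, up to logarithms, for schemes that add sums over disjoint panels.

Section \ref{sec:split} avoids this obstruction by splitting the jump into smooth layers and discarding every partial sum that serves few targets. The error analysis uses the Plancherel and Sobolev argument behind Stein's spherical maximal theorem \cite{Stein}. Separating high from low multiplicity is familiar from the analysis of families of circles \cite{Wolff}. Here a single multiplicity threshold controls both the operation count and the error.

We count exact real arithmetic, comparisons, integer parts and real powers at unit cost. The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on the parameters declared fixed.

\section{The sharing of panels}\label{sec:share}

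A \emph{panel} of level $l$ is a dyadic subcube $Q$ of $\Om$ with side $\ell=2^{-l}$. Its center is $c_Q$. Disjointness and intersections of panels are understood up to boundaries. A \emph{profile} is a linear combination $\varphi$ of $1,y_1,\dots,y_d,|y|^2$. Its local coefficients $(a_0,a,a_*)\in\R\times\R^d\times\R$ on $Q$ are defined by
\[
\varphi(c_Q+\ell z)=a_0+a\cdot z+a_*|z|^2,\qquad z\in[-\tfrac12,\tfrac12]^d .
\]
Given $\eps>0$, the \emph{key} of $\varphi$ on $Q$ is the integer vector $\lfloor(a_0,a,a_*)/\eps\rfloor$. Two profiles with the same key differ by at most $2d\eps$ on $Q$.

Suppose that each target $x$ in a set $X$ has a profile $\varphi_x$. Fix an interval $J$, a depth $D$ and thresholds $m_\ell\ge0$. The panels of level $D$ are the \emph{leaves}. The following three steps integrate a function $f$ over sets $S(x)$ that approximate $\{\varphi_x\in J\}$.

\medskip\noindent\textbf{Step 1.} \emph{Initialization.}
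A \emph{request} is a pair $(Q,x)$ together with a positive integer, its \emph{load}. Begin with the requests $(\Om,x)$, $x\in X$, each of load one, and treat the levels from the top down.
\begin{enumerate}
\item A request is \emph{closed} if $Q$ is a leaf, or if the interval $\varphi_x(Q)$ is contained in $J$ or disjoint from $J$. Its answer is $Q$ if $\varphi_x(c_Q)\in J$, and is empty otherwise.
\item Sort the other requests by panel and key. Each class is a \emph{node}, whose load is the sum of the loads of its requests. All its requests receive the same answer.
\item A node of load at most $m_\ell$ is \emph{pruned}, and its answer is empty. Any other node selects one of its requests $(Q,x')$ and issues $(Q',x')$ for each child $Q'$ of $Q$, with the load of the node. Its answer is the union of the answers to these requests.
\end{enumerate}
Let $S(x)$ be the answer to $(\Om,x)$.

\medskip\noindent\textbf{Step 2.} \emph{Panel sums.}
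Starting from the integrals of $f$ over the leaves, compute its integrals over all larger panels.

\medskip\noindent\textbf{Step 3.} \emph{Node sums.}
From the bottom up, compute the integral over the answer of each unpruned node by adding at most $2^d$ known numbers.

\medskip
The answers are stored only as pointers. The interval $\varphi_x(Q)$ is found in $O(d)$ operations, because a profile is a sum of quadratics in one variable. If there are $K$ unpruned nodes, Steps 2 and 3 cost $O(|X|+2^{dD}+K)$. Step 1 costs at most a logarithmic factor more, for sorting.

We say that $x$ \emph{reaches} the requests and nodes that occur when the answer to $(\Om,x)$ is expanded. It reaches at most one request on each panel, and the load of a node is the number of targets that reach it. Let $\cD(x)$ be the set of panels on which $x$ reaches a pruned node. These panels are disjoint from one another and from $S(x)$.

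\begin{lemma}\label{lem:drift}
Put $\tau=2dD\eps$. If $x$ reaches the request $(Q,x')$, then $|\varphi_x-\varphi_{x'}|\le\tau$ on $Q$. Let $Y$ be a leaf lying in no panel of $\cD(x)$. Then $Y$ is included in $S(x)$ if $[\varphi_x(c_Y)-\tau,\varphi_x(c_Y)+\tau]\subset J$, and is excluded if this interval is disjoint from $J$.
\end{lemma}

\begin{proof}
On the way from $\Om$ to $Q$ the profile is replaced at most $D$ times. Each replacement changes it by at most $2d\eps$ on a panel containing $Q$. The path toward $Y$ ends at a closed request $(Q,x')$ with $Y\subset Q$. By the definition of a closed request, $Y$ is included exactly when $\varphi_{x'}(c_Y)\in J$.
\end{proof}

\section{The role of the regularity of the horizon}\label{sec:reg}

A union of cells $S(x)$ has \emph{tolerance} $t$ if it contains every cell whose center $y$ satisfies $|y-x|\le\del(x)-t$, and no cell whose center satisfies $|y-x|\ge\del(x)+t$. For $t\le h/2$, all cells inside $\cH_x$ are included and all cells outside are excluded. The sets used in \cite{TE} have tolerance $\sqrt d\,h$.

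A \emph{panel scheme} is a list of quantities, each attached to a panel. The list begins with the $N$ values of $u$, attached to their cells. Each later quantity is a sum of earlier ones, whose panels are mutually disjoint and contained in its own. For every target $x$, one quantity attached to $\Om$ is the output. It equals the sum of $u$ over some set of cells $S(x)$. The \emph{size} of the scheme is the total number of summands. The algorithm of \cite{TE} is a panel scheme, and so is the procedure of Section \ref{sec:share} with $D=L$.

\subsection{H\"older and Lipschitz horizons}

\begin{theorem}\label{thm:holder}
Fix $d\ge2$, $\del_1$, $H$ and $0\le\alpha\le1$. Suppose that $0<\del\le\del_1$ and $|\del(x)-\del(x')|\le H|x-x'|^\alpha$ on $\Om$. For $0<\eta\le1/2$ there is a panel scheme of tolerance $\eta h$ and size
\[
O\big(\eta^{-d}N^{1+\rho(\alpha)}\log^{d+1}N\big).
\]
Its construction costs at most a further factor $\log N$.
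\end{theorem}

For an even polynomial $\gamma$ of fixed degree, one expands $\gamma(|y-x|/\del(x))$ in monomials $y^\nu$ and applies the scheme to each $y^\nu u$, as in \cite{TE}. This changes only the constant.

\begin{proof}
If $\del(x)\le h$, take $S(x)=Y_x$. For the other targets use Section \ref{sec:share} with
\[
\varphi_x(y)=\frac{|y-x|^2-\del(x)^2}{2\del(x)},\qquad J=(-\infty,0),\qquad D=L,\qquad \eps=\frac{\eta h}{8dL},\qquad m_\ell=0 .
\]
No node is pruned, $\tau=\eta h/4$, and $|\varphi_x(y)|\ge\frac12\big||y-x|-\del(x)\big|$. Lemma \ref{lem:drift} gives the tolerance. It remains to count the nodes.

For dyadic $R>h$, let $X_R$ be the set of targets with $R/2<\del(x)\le R$. There are $O(L)$ nonempty classes. Let $K(R,\ell)$ count the distinct pairs formed by a panel $Q$ of side $\ell$ and the key on $Q$ of some $\varphi_x$, where $x\in X_R$ and $\partial\cH_x$ meets $Q$. The number of nodes is at most $\sum_{R,\ell}K(R,\ell)$. If $\ell>R/(2d)$, then $K(R,\ell)\lesssim|X_R|$, and these terms total $O(NL)$. From now on let $\ell\le R/(2d)$, and put
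\[
b=\min\{R,\ \eps R^2/\ell^2\}.
\]
Note that $b\ge\eps$ and $\ell b/R\ge\eps$. Call a subset of $X_R$ a \emph{cluster} if both $x$ and $\del(x)$ vary over it by at most $2b$. We claim that one cluster contributes $O((b/\eps)^d)$ to $K(R,\ell)$.

The spheres of a cluster lie within $O(b)$ of one of them, so they meet $O(R^{d-1}(b+\ell)\ell^{-d})$ panels. Fix such a panel, with center $c$, and consider the targets of the cluster whose spheres meet it. Their local coefficients are
\[
a_0=\varphi_x(c),\qquad a=\frac{\ell(c-x)}{\del(x)},\qquad a_*=\frac{\ell^2}{2\del(x)} .
\]
They satisfy $|a_0|+a_*\lesssim\ell$, $|a|\ge\ell/2$ and
\begin{equation}\label{eq:constraint}
|a|^2=\ell^2+4a_0a_* .
\end{equation}
Over these targets $a_*$ varies by $O(\ell^2b/R^2)=O(\eps)$, and $a_0$ varies by $O(\min\{b,\ell\})$. The corresponding two entries of the key thus take $O(\min\{b,\ell\}/\eps)$ values. Once they are fixed, \eqref{eq:constraint} confines $|a|$ to an interval of length $O(\eps)$. Also, $a$ lies in a ball of radius $O(\ell b/R)$. This leaves $O((\ell b/(R\eps))^{d-1})$ values for the other entries. The contribution of the cluster is at most a constant times
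\[
\frac{R^{d-1}(b+\ell)}{\ell^d}\cdot\frac{\min\{b,\ell\}}{\eps}\cdot\Big(\frac{\ell b}{R\eps}\Big)^{d-1}\le2\Big(\frac b\eps\Big)^d ,
\]
as claimed.

Choose a maximal $b$-separated subset of $X_R$. It has $k\lesssim b^{-d}$ points, and the balls of radius $b$ around them cover $X_R$. The targets of $X_R$ in each ball split into $O(b^{\alpha-1})$ clusters. If $b=R$, they form a single cluster.

Suppose first that $\alpha=1$. The balls of radius $b/(4+4H)$ around the $k$ points are disjoint, and their intersections with $\Om$ lie in $\Om_R=\{R/4<\del<2R\}$. Hence $kb^d\lesssim|\Om_R|$ and $K(R,\ell)\lesssim\eps^{-d}|\Om_R|$. Since $\sum_R|\Om_R|\le3$, there are $O(L\eps^{-d})=O(\eta^{-d}NL^{d+1})$ nodes.

Now let $\alpha<1$. The terms with $b=R$ total $O(L^2\eps^{-d})$, which is within the stated bound because $\rho(\alpha)>0$. For the other terms put $t=R/\ell$. A single sphere meets $O(t^{d-1})$ panels, so
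\[
K(R,\ell)\lesssim\min\big\{Nt^{d-1},\ \eps^{-d}(\eps t^2)^{\alpha-1}\big\}.
\]
The first expression grows geometrically in the dyadic variable $t$, and the second decays geometrically. With $\theta=(d-1)/(d+1-2\alpha)$, the sum over $t$ is therefore at most a constant times
\[
N^{1-\theta}\eps^{-(d+1-\alpha)\theta}\lesssim N^{1+\rho(\alpha)}(L/\eta)^d .
\]
Here we used $(d+1-\alpha)\theta\le d$. Summing over $R$ finishes the proof.
\end{proof}

\subsection{A lower bound for panel schemes}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $0\le\alpha<1$ and $B>0$. There is $c>0$ such that, for all large $n=2^L$, the following holds. For some $\del:\Om\to[\frac14,\frac38]$ with $|\del(x)-\del(x')|\le|x-x'|^\alpha$, every panel scheme of tolerance $Bh$ has size at least $cN^{1+\rho(\alpha)}$.
\end{theorem}

\begin{proof}
Let $\ell$ be the least dyadic number with $\ell\ge h^{(1-\alpha)/(d+1-2\alpha)}$. Then $\ell\ge\sqrt h$, $\ell\to0$ as $n\to\infty$, and $N\ell^{1-d}\gtrsim N^{1+\rho(\alpha)}$. In this proof $Q$ denotes a panel of side $\ell$.

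\emph{Reduction to counting.} The size of a scheme is at least the number of distinct pairs $(Q,S(x)\cap Q)$ with nonempty second entry. Indeed, by disjointness, a quantity in the expansion of the output for $x$ sums $u$ over exactly the part of $S(x)$ in its panel. Follow the expansion down to a cell of $S(x)\cap Q$. At some point a quantity whose panel strictly contains $Q$ has a summand whose panel lies in $Q$. This occurrence of a summand determines both $Q$ and $S(x)\cap Q$.

\emph{A random horizon.} Let $\del=\frac14+U+W$, where the constant $U$ is uniform on $[0,\frac1{16}]$ and independent of $W$. For $\alpha=0$, let $W$ take independent values on the cells, uniform on $[0,\frac1{16}]$. For $\alpha>0$, put
\[
W(x)=c_0\sum_{j\ge0}2^{-j\alpha}\sum_{k\in\mathbb Z^d}\xi_{jk}\,\big(1-|2^jx-k|_\infty\big)_+ ,
\]
with independent $\xi_{jk}$ uniform on $[0,1]$. Since $\sum_j2^{-j\alpha}\min\{1,2^jr\}\lesssim r^\alpha$, a small $c_0$ ensures $0\le W\le\frac1{16}$ and the H\"older bound for every realization. For distinct targets and $s>0$ we have
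\begin{equation}\label{eq:anti}
\sup_{g\in\R}\ \mathbb P\big(|W(x')-W(x)-g|\le s\big)\lesssim s\,|x-x'|^{-\alpha}.
\end{equation}
This is clear for $\alpha=0$. Otherwise take the least $j$ with $2^j|x-x'|_\infty\ge\frac32$. One tent function of that level is at least $\frac12$ at $x$ and vanishes at $x'$. Conditioning on all other coefficients gives \eqref{eq:anti}.

Consider only targets within $\frac1{16}$ of the center of $\Om$. Call $(x,Q)$ \emph{good} if $\big||c_Q-x|-\del(x)\big|\le\ell/4$, and let $P$ be the number of good pairs. Given $W$, a pair is good with probability at most $8\ell$, and for each $x$ equality holds for $\gtrsim\ell^{-d}$ panels. Thus $\mathbb EP\gtrsim N\ell^{1-d}$.

\emph{Coinciding intersections.} Let $(x,Q)$ be good and suppose that $S(x)\cap Q=S(x')\cap Q$. Put $v=x'-x$ and $e=(c_Q-x)/|c_Q-x|$. Take a unit vector $\omega$ with $|\omega-e|\le\ell/8$. For large $n$, the cells containing the two points $x+(\del(x)\pm(B+\sqrt d)h)\omega$ lie in $Q$. The inner cell belongs to $S(x)$, so $S(x)\cap Q$ is nonempty, and the outer cell does not belong to $S(x)$. The same then holds for $S(x')$, and hence
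\begin{equation}\label{eq:touch}
|\del(x)\omega-v|=\del(x')+O(h).
\end{equation}
Squaring and subtracting the case $\omega=e$ gives $v\cdot(\omega-e)=O(h)$. Take $\omega=e\cos(\ell/8)\pm e'\sin(\ell/8)$ for unit vectors $e'\perp e$. Adding and subtracting yields the first two of the bounds
\begin{equation}\label{eq:tube}
|v\cdot e|\le Ch\ell^{-2},\qquad |v-(v\cdot e)e|\le Ch\ell^{-1},\qquad |W(x')-W(x)+v\cdot e|\le Ch .
\end{equation}
The third follows from \eqref{eq:touch} with $\omega=e$, because $|v|\le\del(x)/2$ and $(h/\ell)^2\le h$.

\emph{The count.} Let $Z$ be the number of triples $(x,x',Q)$ with $(x,Q)$ good and \eqref{eq:tube} satisfied. Like $P$, it depends only on $\del$. By the Cauchy--Schwarz inequality and the reduction above, every scheme of tolerance $Bh$ has size at least $P^2/Z$, where $0/0=0$.

For $s\ge1$, there are $O(s\ell^{1-d})$ lattice vectors $v$ with $|v|\le sh$ that satisfy the second bound in \eqref{eq:tube}. Sum \eqref{eq:anti} over these, for dyadic $s\lesssim\ell^{-2}$, and include the term $v=0$. Since \eqref{eq:tube} does not involve $U$, we obtain
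\[
\mathbb EZ\lesssim N\ell^{-d}\cdot\ell\cdot\big(1+h^{1-\alpha}\ell^{-(d+1-2\alpha)}\big)\lesssim N\ell^{1-d}.
\]
Therefore $\mathbb E[P^2/Z]\ge(\mathbb EP)^2/\mathbb EZ\gtrsim N\ell^{1-d}$, and some realization has the required property.
\end{proof}

\section{The splitting of the truncation}\label{sec:split}

Theorem \ref{thm:lower} rests on the many pieces of spheres that are shared by few targets. We now show that, after the jump is split into oscillating layers, such pieces can be omitted at a small cost in mean square. Write $\|u\|$ for the norm in $L^2(\Om)$, and $\|g\|_h^2=h^d\sum_x|g(x)|^2$ for a function on the targets under consideration.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $\del_1$, and a finite linear combination $\gamma(s)$ of real powers of $s$. Let $\del$ be any function on the targets with $0<\del\le\del_1$, and let $0<\eta\le1$. There is a linear map $\mathcal A$ such that
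\begin{equation}\label{eq:main}
\big\|\del^{1-d}(\mathcal Au-Iu)\big\|_h\le\eta h\|u\|
\end{equation}
for every $u$ that is constant on the cells. The map can be constructed and applied deterministically in $O(\eta^{-d}N\log^C(N/\eta))$ operations.
\end{theorem}

The normalization reflects the volume $h\del^{d-1}$ of a layer of cut cells. The rule of \cite{TE} has error at least of order $h$ in this norm, already for $\gamma\equiv1$, $u\equiv1$ and $\del\equiv1/4$. Indeed, it keeps all cells with center closer than $\del+h/2$, and the lattice point count gives an excess volume of order $h$ for interior balls.

We first treat horizons of unit size. Until further notice, assume that $h\le1/4$ and that $X$ is any set of targets on which $1/8<\del\le1/4$. Put
\[
\varphi_x(y)=|y-x|^2-\del(x)^2,\qquad M=\log\frac1{\eta h},
\]
and let $\Lambda$ be the least power of two with $\Lambda\ge M/(\eta h)$. We write $a\lessapprox b$ for $a\le CM^Cb$. The profile $\varphi_x$ differs from its central value by at most $d\ell$ on a panel of side $\ell$. Also,
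\begin{equation}\label{eq:vol}
|\varphi_x(y)|\ge\tfrac18\big||y-x|-\del(x)\big|,\qquad\text{so}\qquad\big|\{y\in\Om:|\varphi_x(y)|\le t\}\big|\lesssim t .
\end{equation}
Its local coefficients on $Q$ are $a_0=\varphi_x(c_Q)$, $a=2\ell(c_Q-x)$ and $a_*=\ell^2$.

\subsection{A sampling inequality}

For a Schwartz function $\psi$ on $\R$, let $\hat\psi(t)=\int e^{-ist}\psi(s)\,ds$ and
\[
[\psi]^2=\int_\R|\hat\psi(t)|^2\,|t|^{-d}(1+|t|)^{2d+2}\,dt .
\]

\begin{lemma}\label{lem:sample}
Let $Q$ be a panel of side $\ell$, and let $\la>0$ and $X'\subset X$. Suppose that, for every unit cube in $\R^{d+1}$, at most $m$ targets of $X'$ have $\la(a_0,a)$ in that cube. Then for $f\in L^2(Q)$,
\[
\sum_{x\in X'}\Big|\int_Q\psi(\la\varphi_x)f\,dy\Big|^2\lesssim m\,\ell^d\,[\psi]^2\,\|f\|_{L^2(Q)}^2 .
\]
\end{lemma}

\begin{proof}
The integral equals $F(\la a_0,\la a)$, where
\[
F(s,v)=\ell^d\int_{[-1/2,1/2]^d}\psi\big(s+v\cdot z+\la\ell^2|z|^2\big)f(c_Q+\ell z)\,dz .
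\]
The Fourier transform of $F$ in $s$ is
\[
\ell^d\hat\psi(t)\int_{[-1/2,1/2]^d} e^{itv\cdot z}e^{it\la\ell^2|z|^2}f(c_Q+\ell z)\,dz .
\]
By Plancherel's theorem, its squared $L^2$ norm in $v$ is $(2\pi/|t|)^d|\hat\psi(t)|^2\ell^d\|f\|_{L^2(Q)}^2$. A derivative of $F$ inserts a factor $it$ or $itz_j$. Hence $\|F\|_{H^{d+1}(\R^{d+1})}^2\lesssim\ell^d[\psi]^2\|f\|_{L^2(Q)}^2$. By the Sobolev inequality, the supremum of $|F|^2$ on a unit cube is at most a constant times the squared $H^{d+1}$ norm on that cube. Sum this over a tiling by unit cubes.
\end{proof}

\subsection{Integrals over balls of unit size}

\begin{proposition}\label{prop:ball}
Let $|f|\le|u|$, where $u$ is constant on the cells. Suppose that the moments $\int_Qy^\nu f\,dy$, $|\nu|\le CM^2$, are given on all panels of side at least $1/\Lambda$. Then in $\lessapprox(\eta h)^{-d}$ operations one can compute approximations to $\int_{\cH_x\cap\Om}f\,dy$, $x\in X$, that are linear in $f$ and whose error $E$ satisfies $\|E\|_h\lessapprox\eta h\|u\|$.
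\end{proposition}

\begin{proof}
\emph{The splitting.} Let $\chi$ be the indicator function of $(-\infty,0)$. Define
\[
\hat G(t)=1-(1-e^{-t^2})^d,\qquad\Theta(s)=\int_s^\infty G,\qquad\psi(s)=\Theta(2s)-\Theta(s).
\]
The function $G$ is a finite combination of Gaussians with integral one, and
\begin{equation}\label{eq:decay}
|\Theta(s)-\chi(s)|+|\psi(s)|\lesssim e^{-s^2/(4d)} .
\end{equation}
In particular, the left side is $O(\eta h)$ for $|s|\ge M$. Since $it\hat\psi(t)=\hat G(t)-\hat G(t/2)$, we have $\hat\psi(t)=O(|t|^{2d-1})$ at the origin, and so $[\psi]<\infty$. Both $\Theta$ and $\psi$ are entire and bounded by $Ce^{C|s|^2}$. By Cauchy's estimate, their Taylor polynomials of degree $O(M^2)$ have error $O(\eta h)$ on any interval $|s|\lesssim M$.

We integrate $f$ against the identity
\begin{equation}\label{eq:split}
\chi(\varphi_x)=\Theta(\varphi_x)+\sum_{\la=1,2,4,\dots,\Lambda/2}\psi(\la\varphi_x)+\big(\chi(\varphi_x)-\Theta(\Lambda\varphi_x)\big).
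\end{equation}
In the first term, replace $\Theta$ by its Taylor polynomial and use the moments on $\Om$. This costs $\lessapprox1$ per target, with error $O(\eta h\|u\|)$. The last term will be omitted. The sum has $O(M)$ terms, so it suffices to treat one $\la$.

\emph{One layer.} Apply Section \ref{sec:share} with
\begin{equation}\label{eq:param}
D=\log_2\la,\qquad\eps=\frac1{2d(D+1)\la},\qquad J=\Big\{s:|s|<\frac{M+d+2}\la\Big\},\qquad m_\ell=\frac{\eta^2h^{2-d}}\ell .
\end{equation}
Then $\tau\le1/\la$. By Lemma \ref{lem:drift}, $|\la\varphi_x|\le M+2d+3$ on $S(x)$. Moreover, every point with $|\la\varphi_x|\le M$ lies in $S(x)$ or in a panel of $\cD(x)$. Let $q$ be the Taylor polynomial of $\psi$ described above. It follows from \eqref{eq:decay} that
\begin{equation}\label{eq:layer}
\int_\Om\psi(\la\varphi_x)f=\int_{S(x)}q(\la\varphi_x)f+\sum_{Q\in\cD(x)}\int_Q\psi(\la\varphi_x)f+O(\eta h\|u\|).
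\end{equation}
We compute only the first term on the right. As a function of $y$, $q(\la\varphi_x(y))$ is a polynomial of degree $O(M^2)$. This term is therefore obtained from $\lessapprox1$ runs of Steps 2 and 3 on the functions $y^\nu f$, followed by $\lessapprox1$ operations per target.

\emph{The cost.} Suppose that $x$ reaches a node on a panel of side $\ell\ge1/\la$. The request by which it does so is not closed, so its profile takes a value in $J$ on that panel. By Lemma \ref{lem:drift}, $|\varphi_x|\lesssim M\ell$ on the whole panel. By \eqref{eq:vol},
\begin{equation}\label{eq:reach}
\text{each target reaches $O(M\ell^{1-d})$ nodes on panels of side $\ell$.}
\end{equation}
The total load of these nodes is thus $O(Mh^{-d}\ell^{1-d})$. Each unpruned node has load greater than $m_\ell$, so their number is at most a constant times
\[
\frac{Mh^{-d}\ell^{1-d}}{m_\ell}=\frac{M\ell^{2-d}}{(\eta h)^2}\le\frac{M\Lambda^{d-2}}{(\eta h)^2}\lessapprox(\eta h)^{-d}.
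\]
There are $O(M)$ levels and at most $\Lambda^d$ leaves. This proves the operation count, including Step 1.

\emph{The error of pruning.} Fix a panel $Q$ of side $\ell$ and let $X_Q=\{x:Q\in\cD(x)\}$. Suppose that $x$ reaches a node on $Q$ with key $k$. By Lemma \ref{lem:drift} and the equivalence of norms on quadratic polynomials in $z$, the local coefficients of $\varphi_x$ are within $O(1/\la)$ of $\eps k$. Consequently, the targets in $X_Q$ with $\la(a_0,a)$ in a given unit cube are served by $O((\la\eps)^{-d-1})\lessapprox1$ pruned nodes. Each of these has load at most $m_\ell$. So Lemma \ref{lem:sample} applies to $X_Q$ with $m\lessapprox m_\ell$.

Let $E_\ell(x)$ be the part of the sum over $\cD(x)$ in \eqref{eq:layer} that comes from panels of side $\ell$. By \eqref{eq:reach} and the Cauchy--Schwarz inequality,
\[
\|E_\ell\|_h^2\lessapprox h^d\ell^{1-d}\sum_Q\sum_{x\in X_Q}\Big|\int_Q\psi(\la\varphi_x)f\Big|^2
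\lessapprox h^d\ell\,m_\ell\sum_Q\|f\|_{L^2(Q)}^2=\eta^2h^2\|f\|^2 .
\]
Summing the norms over the $O(M)$ levels gives the required bound.

\emph{The omitted term.} On cells where $|\varphi_x|\ge h$ throughout, the last term of \eqref{eq:split} is $O(\eta h)$, because $\Lambda h\ge M$. On any other cell $Y$ we have $|\varphi_x|\le(2d+1)h$. A sphere has area $O(h^{d-1})$ inside $Y$. Polar coordinates about $x$, together with \eqref{eq:vol} and \eqref{eq:decay}, therefore give
\[
\int_Y|\chi(\varphi_x)-\Theta(\Lambda\varphi_x)|\,dy\lesssim\frac{h^{d-1}}\Lambda\le\eta h^d\lesssim\eta\int_Ye^{-(\varphi_x/h)^2}dy .
\]
Since $|u|$ is constant on $Y$, the omitted integral is $O(\eta h\|u\|+\eta V(x))$, where
\[
V(x)=\int_\Om e^{-(\varphi_x/h)^2}|u|\,dy .
\]
It remains to show that $\|V\|_h\lesssim Mh\|u\|$.

Choose a smooth $\zeta$ supported in $\frac12\le|t|\le2$ with $\sum_{\la=1,2,4,\dots}\zeta(t/\la)=1$ for $|t|\ge1$. Splitting the Fourier transform of the Gaussian gives
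\[
e^{-(s/h)^2}=g_0(s)+\sum_\la h\la\,\psi_\la(\la s),\qquad\hat\psi_\la(t)=\sqrt\pi\,e^{-(h\la t)^2/4}\zeta(t),
\]
with $|g_0|\lesssim h$ and $[\psi_\la]\lesssim e^{-(h\la)^2/16}$. The targets are $h$-separated, so Lemma \ref{lem:sample} applies on $Q=\Om$ with $m\lesssim1+(\la h)^{-d}$. Hence
\[
\|V\|_h\lesssim\Big(h+\sum_\la h\la\,(h^d+\la^{-d})^{1/2}e^{-(h\la)^2/16}\Big)\|u\| .
\]
Since $d\ge2$, each term of the sum is at most $h(1+h\la)e^{-(h\la)^2/16}$. The sum is therefore $O(Mh)$.
\end{proof}

\subsection{Singular kernels and general horizons}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first keep the assumption $1/8<\del\le1/4$ and insert the kernel by the Taylor expansions usual in tree codes. For a target $x$, consider the maximal panels that satisfy $\ell\le|c_Q-x|/(8d)$. None contains $x$, so each lies either inside $Y_x$ or outside it. Those outside partition $\Om\setminus Y_x$. By maximality they satisfy $\ell\gtrsim|c_Q-x|\ge h/2$. There are thus $O(1)$ of them on each of $O(M)$ levels. Those that meet $\partial\cH_x$ have $\ell\gtrsim1$, so they belong to a family of $O(1)$ panels that is independent of $x$.

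On one of these panels write $y=c_Q+\ell z$ and $r=|c_Q-x|$. For complex $z$ with all $|z_j|\le1$, the sum $\sum_j(y_j-x_j)^2$ differs from $r^2$ by less than $r^2/2$. The kernel is therefore analytic on this polydisc, and Cauchy's estimate gives
\[
\gamma\Big(\frac{|y-x|}{\del(x)}\Big)=\sum_\nu g_{Q,\nu}(x)z^\nu,\qquad|g_{Q,\nu}(x)|\lesssim h^{-C}.
\]
If $Q$ meets $\partial\cH_x$, then $r\gtrsim1$ and $|g_{Q,\nu}(x)|\lesssim1$. On $Q$ we have $|z_j|\le\frac12$, so truncation at $|\nu|\le CM$ causes an error $O(\eta h)$. The retained coefficients are computed from the binomial series in $\lessapprox1$ operations.

Panels inside $\cH_x$ are evaluated from the moments of $u$, and panels outside are ignored. For the remaining panels, apply Proposition \ref{prop:ball} to $f=z^\nu u\,\mathbf 1_Q$. This is done for $\lessapprox1$ pairs $(Q,\nu)$ in all, and the results are combined with the bounded coefficients $g_{Q,\nu}(x)$. All the required moments are obtained exactly in $\lessapprox\Lambda^d$ operations, by integrating polynomials on the finest panels and summing upward. We have now approximated $Iu$ with error $\lessapprox\eta h\|u\|$ at cost $\lessapprox(\eta h)^{-d}$.

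Finally, let $\del$ be arbitrary. If $\del(x)\le h/2$, then $Iu(x)=0$. Group the other targets by the dyadic $R\ge h$ with $R/2<\del(x)\le R$, and by the dyadic cube of side $R$ that contains $x$. The balls of one group lie in a grid-aligned cube $Q^*$ of side $4R$. For each $R$, these cubes have bounded overlap and total volume $O(1)$.

Rescale $Q^*$ to $\Om$. The mesh becomes $h'=h/(4R)\le1/4$ and the horizons lie in $(1/8,1/4]$, so the case already treated applies. Integrals scale by $(4R)^d$, and the two norms scale by the same factor. In the original variables, the error $E$ on the group thus satisfies
\[
\|E\|_h\lesssim\log^C(N/\eta)\,\eta h\,R^{d-1}\|u\|_{L^2(Q^*)} ,
\]
and the cost is $O((R/(\eta h))^d\log^C(N/\eta))$. Divide the error by $\del^{d-1}$, which is comparable to $R^{d-1}$. Sum the squared errors, and likewise the costs, over the cubes and the $O(L)$ values of $R$. This gives the stated cost, and gives \eqref{eq:main} with an extra factor $C\log^C(N/\eta)$. Replacing $\eta$ by $c\eta/\log^{C'}(N/\eta)$, for suitable constants $c$ and $C'$, removes this factor and changes only the power of the logarithm in the cost.
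\end{proof}

\section{Conclusion}

For spherical neighborhoods and kernels built from powers of the distance, the truncation at the horizon does not prevent quasi-linear evaluation in any fixed dimension. No regularity of $\del(x)$ is needed for first-order accuracy in the $L^2$ operator norm. When each ball must be resolved to within a cell, panel schemes remain quasi-linear for Lipschitz horizons, and \eqref{eq:rho} gives their exact worst-case exponent on each H\"older class.

Several limitations remain. The algorithms approximate the same integrals as \cite{TE}, but they do not reproduce its matrix on the cut cells. The lower bound concerns panel schemes only, and we do not know whether other algorithms can resolve every ball in quasi-linear time for rough horizons. Horizons $\del(x,y)$ depending on both points are not treated. Finally, the results are operation counts in exact arithmetic. The power of the logarithm in Theorem \ref{thm:main} has not been optimized, and rounding errors and practical performance have not been studied.

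\end{document}
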